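# The Size of Extended Conflict Graphs of Fixed Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Karnik, Iyer and Rosenberg showed that additive interference can be represented exactly by a single conflict graph, once each link is replaced by virtual copies. We prove that, for general channel gains, no construction of this kind is small. There are explicit networks with $L$ links, one power level and one modulation scheme in which every exact graph has $\exp(\Omega(L^{1/4}))$ vertices. With planar path loss and ideal narrow-beam receive antennas, the bound is $\exp(\Omega(L^{1/6}))$. Conservative approximation is also costly. For general gains, a traffic-independent graph with $\exp(L^{o(1)})$ vertices loses a factor $L^{1/3-o(1)}$ of the max-min throughput in the worst case, and the exponent $1/3$ is optimal. If conflict sets have at most $k$ links, for fixed $k\ge2$, the worst-case size of an exact graph lies between $L^{(k+1)/2-o(1)}$ and $L^k$. For isotropic path loss we obtain only a much weaker lower bound.

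**Index Terms**—Capacity, conflict graphs, fixed wireless networks, lower bounds, SINR, virtual links.

## I. INTRODUCTION

Conflict graphs turn wireless scheduling into graph theory. They record only pairwise conflicts, however, while the signal-to-interference-and-noise ratio (SINR) depends on all concurrent transmissions. Karnik, Iyer and Rosenberg [1, Proposition 3.7] reconcile the two by replacing each link with a clique of virtual copies. The independent sets of the resulting *extended conflict graph* describe exactly the sets of links that can transmit together. This is how their clique bounds and routing results reach the physical model.

The graph can be enormous. A link with conflict sets $D_1,\dots,D_j$ receives $\prod_i|D_i|$ copies, and much of this can be waste. Suppose that the only constraint is one receiver that tolerates any $h$ of $d$ interferers. The construction gives its link $(h+1)^{\binom d{h+1}}$ copies. Instead, give each interferer copies numbered $0,\dots,h$, join copies with the same positive number, and join every copy numbered $0$ to the receiver's link. This graph is also exact, and it has $d(h+1)+1$ vertices. Two questions arise.

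- Q1. Can every network be represented exactly with polynomially many virtual copies?
- Q2. If not, how much throughput must a small graph give up?

We answer both in the model of [1, Section III], where the channel gains are arbitrary and known. Our contributions are as follows.

C1. The answer to Q1 is no. An explicit network with $L$ links requires $\exp(\Omega(L^{1/4}))$ vertices, however the copies and edges are chosen. A planar network with ideal directional receivers requires $\exp(\Omega(L^{1/6}))$.

C2. We determine the exponent in Q2. A graph with $O(L^{4/3})$ vertices can always keep an $\Omega(L^{-1/3})$ fraction of the throughput, for all traffic patterns. Raising the budget to $\exp(L^{o(1)})$ vertices does not improve this worst-case exponent.

C3. If conflict sets have bounded size $k$, polynomial size suffices, but the degree must grow linearly with $k$. Even for three physical links under isotropic path loss, the number of copies grows faster than any polylogarithm of the number of power levels.

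Section II reviews related work. Section III gives the model and results, and Section IV discusses their practical meaning. Section V concludes, and the proofs are in Section VI.

## II. RELATED WORK

Jain et al. [2] used conflict graphs to bound multihop throughput. The closest work to ours, after [1], is that of Halldórsson and Tonoyan [3], [4]. With power control and uniform thresholds in suitable doubling metrics, they approximate SINR feasibility by graphs within a factor $O(\log^*\Delta)$, where $\Delta$ is the ratio of link lengths. Their matching lower bound concerns graphs with one vertex per link, whose edges are determined by the geometry of pairs of links. Our graphs may have many vertices per link and may depend on the whole network. We know of no earlier superpolynomial size bound for such graphs.

The usual sources of lower bounds do not settle Q1. Scheduling with arbitrary gains is hard to approximate [5], but so is graph coloring. There are only $2^{O(L^3)}$ SINR conflict structures on $L$ links, so comparing their number with the number of graphs gives only a polynomial bound. Moreover, the constraints in our main examples are cardinality constraints, which have short propositional encodings with auxiliary variables [6]. A conflict graph differs from such an encoding because a silent link makes no choice and imposes no constraint.

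Our main tool is the conditioning argument of Montanari [7] and Raghavendra and Tan [8], also developed in [9]. We use it to extract a sparse ordinary conflict graph from an extended one, in the spirit of the container method of Kleitman and Winston [10]. The planar example uses Elekes's point-line grid [11]. The isotropic example adapts the corner argument of Chandra, Furst and Lipton [12].

## III. PROBLEM FORMULATION AND RESULTS

### A. Assumptions and the Model

*Feasible Sets:* Let $\mathcal L$ be a set of $L$ links. Link $l$ has power $P_l$ and SINR threshold $\beta_l$. The noise power is $N_0$, and $G_{ml}$ is the gain from the transmitter of $m$ to the receiver of $l$. As in [1], different radio settings of one physical link count as different links. We assume $G_{ll}P_l>\beta_lN_0$ and put

$$a(m,l)=\frac{G_{ml}P_m}{G_{ll}P_l/\beta_l-N_0}\quad(m\ne l),\qquad a(l,l)=0 .$$

The *load* of a set $S$ on $l$ is $a(S,l)=\sum_{m\in S}a(m,l)$. The set is *feasible* if $a(S,l)\le1$ for all $l\in S$. The *conflict sets* of $l$ are the minimal sets $D$ with $a(D,l)>1$.

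*Extensions:* An *extension* is a graph $G=(V,E)$ with a map $\pi:V\to\mathcal L$ such that the copies $\pi^{-1}(l)$ of each link form a clique. It is *safe* if $\pi(I)$ is feasible for every independent set $I$. It is *exact* if, in addition, every feasible set has this form. The graph of [1] is an exact extension.

Fix a set of flows. Let $\lambda^*$ be their max-min throughput, and let $\lambda^*(G)$ be its value when only the sets $\pi(I)$ may be scheduled. The *loss* of a safe extension is the least $g$ such that $\lambda^*(G)\ge\lambda^*/g$ for every set of flows. Thus, as in [1], the graph may depend on the network but not on the traffic.

*Counting Networks:* Choose an integer $h\ge1$ and sets $N(l)\subseteq\mathcal L\setminus\{l\}$. We say that $l$ *hears* the links in $N(l)$. In the *counting network* with tolerance $h$, a set $S$ is feasible if and only if

$$|S\cap N(l)|\le h\quad\text{for all }l\in S. \tag{1}$$

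Every counting network arises with one power level and one modulation scheme. Use disjoint node pairs, $P_l=N_0=1$, a common threshold $\beta>1$ and direct gains $2\beta$. Put $G_{ml}=1/(h+\frac12)$ for $m\in N(l)$, and make all other gains at most $1/(3hL)$. Then feasibility is (1), and no other pair of nodes can communicate.

Below, $c$ denotes a positive absolute constant that may differ between statements.

### B. Exact Extensions

For a prime power $q$, the *affine network* has $L=2q^2$ links, one for each point and one for each nonvertical line of $\mathbb F_q^2$. A point hears the $q$ lines through it, and a line hears nothing.

*Proposition 3.1:*

1) For large $q$, every exact extension of the affine network with tolerance $\lfloor q/4\rfloor$ has at least $\exp(cL^{1/4})$ vertices.
2) Suppose that nodes lie in the plane and each receiver has a sector-shaped beam, which may be arbitrarily narrow. Let the gain be $(\text{distance})^{-\eta}$ inside the beam and zero outside. For every $\eta>0$, $\beta>1$ and infinitely many $L$, there are $L$ links with a common power and threshold $\beta$ whose exact extensions all have at least $\exp(cL^{1/6})$ vertices.

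*Proof:* See Section VI. $\square$

*Remark:* Each constraint of the affine network is, by itself, the easy example of Section I. The difficulty is that each interferer takes part in many constraints, with different partners in each.

### C. Size Versus Throughput

*Proposition 3.2:* For all $L\ge3$ and $b\ge\ln L$, there is a counting network with $L$ links in which every safe extension with at most $e^b$ vertices has loss at least

$$c\left(\frac{L}{b^4\ln^2L}\right)^{1/3}.$$

*Proposition 3.3:* Every network with $L$ links has

1) a safe extension with $O(L^{4/3})$ vertices and loss at most $4\lceil L^{1/3}\rceil$;
2) a safe extension with $\exp(O(\sqrt L))$ vertices and loss at most $8$;
3) an exact extension with at most $L^k$ vertices, if all conflict sets have at most $k\ge1$ links.

*Proofs:* See Section VI. $\square$

*Remark:* The worst-case loss is therefore $L^{1/3+o(1)}$ for every vertex budget from a constant times $L^{4/3}$ up to $\exp(L^{o(1)})$. The worst-case size needed for loss at most $8$ lies between $\exp(L^{1/4-o(1)})$ and $\exp(O(L^{1/2}))$.

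### D. Small Conflict Sets

*Proposition 3.4:* Fix $k\ge2$ and let $q$ be large. In the affine network with tolerance $k-1$, all conflict sets have $k$ links. The least number of vertices of an exact extension is

$$\Omega_k\!\left(\frac{L^{(k+1)/2}}{(\ln L)^{2k-2}}\right)\quad\text{and}\quad O\!\left(L^{(k+1)/2}\right).$$

The last result holds under the isotropic assumptions used for the numerical work in [1].

*Proposition 3.5:* Fix $\eta>0$ and $\beta>1$. There is a placement of three physical links in the plane, with isotropic path loss, such that the following holds for large $n$. If each link may use the powers $N_0,2N_0,\dots,(4n+1)N_0$, then in every exact extension some pair of a link and a power level has at least $\exp(c(\ln n)^{1/600})$ copies.

*Proofs:* See Section VI. $\square$

## IV. PRACTICAL ISSUES

A configuration tool might convert measured gains into a conflict graph once, and then use a graph scheduler whenever the traffic changes. Propositions 3.1 and 3.2 show that no such tool can guarantee both a polynomial-size graph and near-optimal throughput for all gains. This requires no complexity assumption, and it holds even if building and scheduling the graph are free.

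The bounds are asymptotic and their constants are small, so they make no prediction for networks of a few dozen nodes. Nor do they restrict methods that test SINR feasibility directly, such as the enumeration in [1].

## V. CONCLUSION

The reduction of [1] from conflict sets to a conflict graph cannot be made polynomial for general gains. The best polynomial-size safe substitute loses a factor $L^{1/3+o(1)}$ in the worst case.

Two gaps remain. For exact extensions, our lower bound is $\exp(\Omega(L^{1/4}))$, while listing the feasible sets gives $\exp(O(L))$. For isotropic path loss in the plane, we do not know whether exact extensions of polynomial size always exist.

## VI. PROOFS

Logarithms are natural, $H$ is entropy and $D$ is relative entropy. In the lemmas, $G$ is a safe extension with $|V|\le e^b$, where $b\ge1$. Two vertices *clash* if they are equal or adjacent. A graph on a set of links is called *safe* if its independent sets are feasible. Every induced subgraph of $G$ with at most one copy of each link gives such a graph.

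A *sample* is an exchangeable random sequence $Y_1,\dots,Y_s$ of vertices, no two of which clash. A random independent set of size $s$, listed in uniformly random order, is a sample. Put $X_i=\pi(Y_i)$.

Given an integer $1\le T<s$, let $t$ be uniform on $\{0,\dots,T-1\}$ and independent of the sample. Put $Z=(t,Y_1,\dots,Y_t)$. Let $\mu_z$ and $\nu_z$ be the laws of $Y_{t+1}$ and $X_{t+1}$ given $Z=z$. Let $\delta_z$ be the probability that two independent draws from $\mu_z$ clash.

*Lemma 6.1:*

1) For $2\le B\le s-T+1$, the law $\mu_z^{(B)}$ of $(Y_{t+1},\dots,Y_{t+B})$ given $Z=z$ satisfies $\mathbb E\,D(\mu_Z^{(B)}\|\mu_Z^{\otimes B})\le\binom B2b/T$.
2) $\mathbb E\,\delta_Z\le b/T$.
3) $\mathbb E\,H(\nu_Z)\ge\big(H(X_1,\dots,X_s)-(T-1)b\big)/s$.

*Proof:* Part 1 is the argument of [7], [8]. By exchangeability, the numbers $H_j=H(Y_{j+1}\mid Y_1,\dots,Y_j)$ are nonincreasing, and they lie in $[0,b]$. By the chain rule, the expectation in part 1 equals

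$$\sum_{i=0}^{B-1}\frac1T\sum_{j=0}^{T-1}(H_j-H_{j+i})\le\sum_{i=0}^{B-1}\frac{ib}T .$$

The law $\mu_z^{(2)}$ is supported on non-clashing pairs. Hence $D(\mu_z^{(2)}\|\mu_z^{\otimes2})\ge-\ln(1-\delta_z)\ge\delta_z$, which gives part 2. Finally, for each $j<T$,

$$H(X_1,\dots,X_s)\le jb+(s-j)H(X_{j+1}\mid Y_1,\dots,Y_j).$$

Averaging over $j$ gives part 3. $\square$

*Lemma 6.2:* Let $d$ be large. Consider a counting network with tolerance $h=\lfloor d/4\rfloor$ whose links are divided into *victims* and *interferers*. Suppose that

- at least $L/3$ links are victims, and each hears exactly $d$ links, all of them interferers;
- each interferer hears nothing and is heard by at most $d$ victims;
- at most one victim hears any given pair of interferers.

Then every exact extension has at least $\exp(c\sqrt d)$ vertices.

*Proof:* Put $b=\ln|V|$. Since $|V|\ge L$, we may assume $\ln L\le\sqrt d$. We find a safe graph with $O(Lb^2)$ edges on almost all links, and show that it needs $\Omega(Ld)$ edges.

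Let $\rho=10^{-6}$ and $s=\lfloor\rho L\rfloor$. A uniformly random $s$-set of links is infeasible with probability at most

$$L\binom d{h+1}\rho^{h+1}\le L(4e\rho)^{d/4}\le\tfrac12 .$$

Condition on feasibility, choose an independent set that projects onto the resulting set, and order it at random. Every value of $(X_1,\dots,X_s)$ then has probability at most $2((1-\rho)L)^{-s}$.

Take $T=\lceil\rho s/b\rceil$. By Lemma 6.1, $\mathbb E\,\delta_Z\le b^2/(\rho s)$ and

$$\mathbb E\,[\ln L-H(\nu_Z)]\le-\ln(1-\rho)+\rho+\frac{\ln2}s\le4\rho .$$

By the inequalities of Pinsker and Jensen, the expected total variation distance of $\nu_Z$ from the uniform law is at most $\sqrt{2\rho}$. By Markov's inequality, we can fix $z$ for which this distance is at most $3\sqrt{2\rho}$ and $\delta_z\le3b^2/(\rho s)$. The set $U=\{l:\nu_z(l)\ge1/(2L)\}$ then omits at most $6\sqrt{2\rho}\,L\le L/100$ links.

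For each $l\in U$ independently, draw a copy from $\mu_z$ conditioned on $\pi^{-1}(l)$. The expected number of edges among these copies is at most $(2L)^2\delta_z/2$. So some safe graph $\Gamma$ on $U$ has at most $2L^2\delta_z$ edges.

Call a victim $l$ *intact* if $l\in U$ and $|N(l)\cap U|\ge3d/4$. At most $dL/100$ pairs $(l,m)$ with $m\in N(l)$ have a member outside $U$. Each victim that is not intact accounts for more than $d/4$ of them. Hence at least $L/3-L/25\ge L/4$ victims are intact.

For an intact $l$, the set $\{l\}\cup(N(l)\cap U)$ spans at least $d/2$ edges of $\Gamma$. Otherwise, deleting one interferer from each edge would leave an independent set consisting of $l$ and more than $d/4$ links that it hears. The sets belonging to two victims share at most one link, so no edge is counted twice. Therefore

$$\frac{Ld}8\le2L^2\delta_z\le\frac{6L^2b^2}{\rho s},$$

and $b\ge c\sqrt d$. $\square$

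*Proof of Proposition 3.1:* For part 1, apply Lemma 6.2 with the points as victims and $d=q$.

For part 2, write $[d]=\{1,\dots,d\}$ and $h=\lfloor d/4\rfloor$. Place the interferers' transmitters on the grid $[d]\times[2d^2]$. Create one victim for each line $y=ix+j$ with $i\in[d]$ and $j\in[d^2]$. Each line contains $d$ grid points, each grid point lies on at most $d$ lines, and $L=3d^3$.

Put each victim's receiver on its line, outside the grid, at a large distance $R$ from the nearest grid point on that line. Aim its beam along the line toward the grid. Put its own transmitter on this ray, at distance $R(\beta(h+\frac12))^{-1/\eta}$ from the receiver. For large $R$, this transmitter is beyond all crossings of the lines and so lies on no other line.

Put each interferer's receiver at unit distance from its transmitter and aim it there, along a line containing no other transmitter. Make all beams so narrow that they contain only the transmitters on their axes.

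Let $P$ be the common power and $J=PR^{-\eta}$. A victim receives signal $\beta(h+\frac12)J$, and it receives $(1-o(1))J$ from each of its $d$ interferers as $R\to\infty$. Take $R$ large, and then $P$ so large that $N_0<J/4$ and the interferers' own links succeed. A victim now tolerates $h$ interferers but not $h+1$. Lemma 6.2 applies. $\square$

The next lemma extracts a sparse safe graph without assuming exactness.

*Lemma 6.3:* There is an absolute constant $K\ge128$ with the following property. Suppose that a sample of length $s\ge K$ satisfies $\Pr(A\subseteq\{X_1,\dots,X_s\})\le2\rho^{|A|}$ for every $A\subseteq\mathcal L$. Then there is a safe graph on $n=\lfloor s/(K\rho)\rfloor$ links with maximum degree at most $Knb^2/s$.

*Proof:* Put $K_0=20e^{21}$, $K=16K_0$, $M=s/(K_0\rho)$ and $T=\lceil s/(2b)\rceil$. The set $W_z=\{l:\nu_z(l)>1/M\}$ has at most $M$ links. Let $r=\lceil s/20\rceil$. For fixed $z$, the unconditional probability that at least $r$ of the $X_i$ lie in $W_z$ is at most

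$$2\binom{|W_z|}r\rho^r\le2(20e/K_0)^r\le2e^{-s}.$$

For each $t$ there are at most $e^{tb}\le e^{s/2}$ values of $z$. So, except with probability $2e^{-s/2}\le1/10$, fewer than $s/20$ of the $X_i$ lie in $W_Z$. By exchangeability, $\mathbb E\,\nu_Z(W_Z)$ is the expected fraction of $X_{t+1},\dots,X_s$ that lie in $W_Z$. Since $s-t\ge s/2$, it is at most $1/5$.

By Markov's inequality and Lemma 6.1, some $z$ has $\nu_z(W_z)\le1/2$ and $\delta_z\le4b^2/s$. Condition $\mu_z$ on the link lying outside $W_z$. Under this law each link has probability at most $2/M$, and two independent draws clash with probability at most $16b^2/s$.

Make $2n$ independent draws. Discard a draw if another has the same link, or if it clashes with more than $128nb^2/s$ others. The first event has probability at most $4n/M\le1/4$. The second has probability at most $1/4$, by Markov's inequality. In some outcome at least $n$ draws survive, and any $n$ of them induce the required graph. $\square$

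*Proof of Proposition 3.2:* Write $\ell=\ln L$ and $g=c(L/(b^4\ell^2))^{1/3}$. Loss is always at least $1$, so assume $g>1$. Put $C=4000K^2$ and

$$s=\lceil Cgb^4\ell\rceil,\qquad\rho=\frac{2gs}L,\qquad n=\Big\lfloor\frac L{2Kg}\Big\rfloor,$$

$$\Delta=\frac{Knb^2}s,\qquad p=\frac{20Kb^2\ell}s,\qquad h=\lceil12\rho pL\rceil=\lceil480Kgb^2\ell\rceil .$$

For small enough $c$, the number $L$ is large, $\rho,p\le1$, and $\Delta\ge gb^2\ell/(8Cc^3)\ge h$. Moreover,

$$(h+1)(\Delta+1)\le4h\Delta\le n/2,\qquad pn=20\Delta\ell. \tag{2}$$

Form a counting network with tolerance $h$ by putting each $m\ne l$ in $N(l)$ independently with probability $p$. We claim that, with high probability, it has no safe graph on $n$ links with maximum degree at most $\Delta$.

There are at most $L^{2\Delta n}$ candidate graphs. Fix one, with vertex set $U$, and let $l\in U$. Extend $\{l\}$ to a maximal independent subset $\{l\}\cup A$ of $\{l\}\cup(N(l)\cap U)$. If the graph is safe, then $|A|\le h$. By maximality, $N(l)\cap U$ lies in the closed neighborhood of $\{l\}\cup A$, which has at most $n/2$ links by (2).

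The probability that such a set $A$ exists is at most $L^he^{-pn/2}\le L^{-9\Delta}$. These events are independent for different $l$. So the probability that any candidate is safe is at most $L^{-7\Delta n}$, which proves the claim. By Chernoff's bound, also $|N(l)|\le2pL$ for all $l$, except with probability $Le^{-pL/3}\le L^{-5}$. Fix a network with both properties.

Suppose that it has a safe extension with at most $e^b$ vertices and loss at most $g$. Let $S$ contain each link independently with probability $\rho$. Each $|S\cap N(l)|$ has mean at most $h/6$, so it exceeds $h$ with probability at most $2^{-h}$. Also $\Pr(|S|<gs)\le e^{-gs/4}$. Thus, with probability at least $1/2$, the set $S$ is feasible and $|S|\ge gs$. Condition on this event.

Place one single-hop flow on each link of $S$. These flows have no other routes, and they can all run at full rate. Some schedule of the extension therefore activates each link of $S$ at least a fraction $1/g$ of the time. One of its independent sets contains copies of at least $|S|/g\ge s$ links of $S$. Choose $s$ of these copies and order them at random.

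This sample satisfies the hypothesis of Lemma 6.3. The lemma gives a safe graph on $n$ links with maximum degree at most $\Delta$, a contradiction. $\square$

*Proof of Proposition 3.3:* To bound the loss by $g$, it suffices to find, for each feasible $S$, a random independent set whose projection contains each link of $S$ with probability at least $1/g$. Substituting these sets into an optimal schedule preserves a fraction $1/g$ of every link capacity.

1) Put $r=\lceil L^{1/3}\rceil$. Repeatedly remove from $\mathcal L$ a feasible set with more than $r^2$ links, until none is left. At most $r$ sets are removed. Give each removed link one vertex, adjacent to all vertices outside its own set. Give each remaining link $l$ the copies $(l,1),\dots,(l,r)$. Join distinct copies $(l,i)$ and $(m,j)$ if $l=m$, if $i=j$, or if $\max\{a(l,m),a(m,l)\}>1/r$. An independent set lies in one removed set, or has at most $r$ links with mutual loads at most $1/r$. So the extension is safe.

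A feasible $S$ has at most $r^2$ remaining links. Each $l\in S$ has fewer than $r$ links $m\in S$ with $a(m,l)>1/r$. The graph of such pairs is therefore $(2r-2)$-degenerate, and $2r$ colors suffice for it. Cut the color classes of the remaining links into pieces of size at most $r$. This gives at most $3r$ pieces, each the projection of an independent set. Together with the removed sets, at most $4r$ projections cover $S$.

2) Put $r=\lceil\sqrt L\rceil$ and divide the links into blocks $B_1,\dots,B_r$ of size at most $r$. A copy of $l\in B_i$ is a triple $(l,A,w)$, where $l\in A\subseteq B_i$ and $w\in\mathbb Z_{\ge0}^r$ has sum at most $2r$. There are at most $L2^{4r}$ copies in all. Copies $(l,A,w)$ and $(m,A',w')$ of distinct links in blocks $i$ and $j$ are nonadjacent exactly when

$$a(A',l)\le\frac{w_j}{2r},\qquad a(A,m)\le\frac{w'_i}{2r},\qquad\text{and }A=A'\text{ if }i=j .$$

In an independent set, the copies from block $j$ all name one subset, which contains their links. Their load on a member $(l,A,w)$ is at most $w_j/(2r)$. Summing over $j$ proves safety.

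Every $S$ with $a(S,l)\le1/2$ for all $l\in S$ is a projection: use $A=S\cap B_i$ and $w_j=\lceil2r\,a(S\cap B_j,l)\rceil$. We finish with a randomized form of signal strengthening [5]. Keep each link of a feasible set independently with probability $1/4$, and then delete those whose load from the kept links exceeds $1/2$. By Markov's inequality, each link survives with probability at least $1/8$.

3) For each $l$, fix an order of the other links by decreasing $a(\cdot,l)$. A copy of $l$ is a pair $(l,A)$ with $A\subseteq\mathcal L\setminus\{l\}$, $|A|\le k-1$ and $a(A,l)\le1$. There are at most $L^k$ copies in all. The copy *admits* the members of $A$. If $|A|=k-1$, it also admits each $m$ that follows all of $A$ and satisfies $a(A\cup\{m\},l)\le1$. Two copies are nonadjacent exactly when each admits the other's link.

A set of at most $k$ admitted links either lies in $A$ or has load at most $a(A\cup\{m\},l)\le1$, where $m$ is its first member outside $A$. So the admitted links contain no conflict set of $l$, and the extension is safe. A feasible $S$ is represented by choosing, for each $l\in S$, the first $\min\{k-1,|S|-1\}$ links of $S\setminus\{l\}$ as $A$. $\square$

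*Proof of Proposition 3.4:* Put $h=k-1$. For the upper bound, give each line one vertex. Give each point one copy for each choice of $h$ lines through it, and join that copy to the other $q-h$ lines through the point. This extension is exact and has $q^2+q^2\binom qh$ vertices.

For the lower bound, put $b=(h+2)\ln q$. We may assume $|V|\le e^b$. Let $s=\lfloor q/10\rfloor$ and $T=\lceil s/(2b)\rceil$, and let $\varepsilon>0$ be small in terms of $h$.

Choose lines $X_1,\dots,X_s$ with uniformly random distinct slopes and independent uniform intercepts. Together with all points lying on at most $h$ of them, they form a feasible set $F$. For each possible $F$, fix an independent set $I_F$ that projects onto it. The copies $Y_i\in I_F$ of the lines $X_i$ form a sample.

*Step 1: A copy of a point is compatible with few typical copies of lines.* We have $H(X_1,\dots,X_s)\ge s\ln(0.9q^2)$. Lemma 6.1 gives $\mathbb E\ln(q^2\nu_Z(X_{t+1}))\le1$. Since $x\ln x\ge-1$, the positive part of this logarithm has mean at most $2$. Hence, with $K_1=e^{2/\varepsilon}$,

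$$\Pr\big(\nu_Z(X_{t+1})>K_1/q^2\big)\le\varepsilon. \tag{3}$$

Let $v$ be a copy of a line and let $x\in\mathbb F_q$. Write $p_x(v)$ for the point of that line with abscissa $x$. Let $f_z(v,x)$ be the $\mu_z$-measure of the copies of lines through $p_x(v)$ that clash with $v$. Distinct lines meet at most once, so

$$\sum_xf_z(v,x)\le\mu_z\{v':v'\text{ clashes with }v\}+q\,\nu_z(\pi(v)).$$

Put $\theta=(b/T+K_1/q)/\varepsilon=O_h(b^2/q)$. Call $v$ *$x$-good* if $f_z(v,x)\le\theta/q$. For an independent uniform $x$, Lemma 6.1, (3) and Markov's inequality give

$$\Pr(Y_{t+1}\text{ is not }x\text{-good})\le2\varepsilon. \tag{4}$$

Let $u$ be a copy of a point with abscissa $x$. Let $A_z(u)$ consist of the $x$-good copies of lines through this point that do not clash with $u$. By safety, a maximal independent subset of $A_z(u)$ has at most $h$ members. Every member of $A_z(u)$ clashes with one of them. Therefore

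$$\mu_z(A_z(u))\le h\theta/q. \tag{5}$$

*Step 2: These sets contain many disjoint $h$-tuples of the sample.* Put

$$B=\Big\lfloor\frac{\varepsilon T}{10h^hb}\Big\rfloor,\qquad w=1+\big\lfloor\varepsilon(q/B)^{h-1}\big\rfloor .$$

For large $q$ we have $h<B\le s-T$ and $w\le q$. Let $W$ be an independent uniformly random $w$-subset of $\mathbb F_q$. Call $\{t+1,\dots,t+B\}$ the *batch*.

A *bundle* is a pair $(J,x)$, where $J$ is an $h$-subset of the batch, $x\in W$, and the lines $X_i$, $i\in J$, share a point with abscissa $x$. The expected number of bundles is

$$M=w\binom Bhq^{1-h}\ge\frac{\varepsilon B}{h^h}\ge\frac{10B^2b}T. \tag{6}$$

Call a bundle *clean* if

- (i) no other line among $X_1,\dots,X_s$ passes through its point;
- (ii) $J$ is disjoint from $J'$ for every bundle $(J',x')$ with $x'\ne x$;
- (iii) $Y_i$ is $x$-good for all $i\in J$.

Given a bundle, (i) fails with probability at most $s/q\le1/10$. A bundle violating (ii) shares exactly one index with $J$, since two lines meet at most once. So (ii) fails with probability at most $h(w-1)(B/q)^{h-1}\le h\varepsilon$.

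For (iii), fix the positions of $J$ within the batch and an index $i\in J$, and let $x$ be uniform. Condition on $Z$, $x$, $Y_i$ and the unordered set of lines. This determines whether $Y_i$ is $x$-good, and it leaves the other $s-t-1$ unrevealed lines in uniformly random order. A bundle satisfying (i) can arise only if exactly $h-1$ other sampled lines pass through $p_x(Y_i)$, and these occupy the positions $J\setminus\{i\}$. This has conditional probability at most

$$\binom{s-T}{h-1}^{-1}\le(20h/q)^{h-1}.$$

By (4) and exchangeability, the expected number of bundles satisfying (i) but not (iii) is at most $2h\varepsilon(20h)^{h-1}M$. For small $\varepsilon$, the expected number of clean bundles is thus at least $M/2$.

Call an $h$-subset $J$ of the batch *covered* if $\{Y_i:i\in J\}\subseteq A_Z(u)$ for some copy $u$ of a point with abscissa in $W$. Let $\Phi$ be the largest number of pairwise disjoint covered sets. The point of a clean bundle belongs to $F$ by (i), and its copy in $I_F$ covers $J$ by (iii). Distinct clean bundles have disjoint index sets by (i) and (ii). Hence $\mathbb E\,\Phi\ge M/2$.

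*Step 3: Comparison with independent draws.* Fix $Z$ and $W$, so that $\Phi$ is a function of the batch vertices alone. Let $V_W$ be the set of copies of points with abscissa in $W$. Under $\mu_Z^{\otimes B}$, (5) bounds the expected number of covered sets by

$$\Lambda=\binom Bh|V_W|(h\theta/q)^h.$$

Under this law, disjoint sets are covered independently. Also $2^\Phi$ is at most the number of families of pairwise disjoint covered sets. So the mean of $2^\Phi$ is at most $\sum_j\Lambda^j/j!=e^\Lambda$.

Apply the variational inequality $\mathbb E_Pf\le D(P\|Q)+\ln\mathbb E_Qe^f$ with $P=\mu_Z^{(B)}$, $Q=\mu_Z^{\otimes B}$ and $f=\Phi\ln2$. Average over $Z$ and $W$. Lemma 6.1, (6) and $\mathbb E|V_W|\le w|V|/q$ give

$$\frac{\ln2}2M\le\frac M{10}+M\,\frac{|V|(h\theta)^h}{q^2}.$$

Thus $|V|\ge q^2/(5(h\theta)^h)=\Omega_h(q^{h+2}/\ln^{2h}q)$. $\square$

*Proof of Proposition 3.5:* We use [13, Theorem 1.1]. For a finite abelian group $A$, a subset of $A^2$ containing no *corner* $(x,y),(x+r,y),(x,y+r)$ with $r\ne0$ has density at most $\exp(-c(\ln|A|)^{1/600})$.

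Normalize the gain to $(\text{distance})^{-\eta}$. Put receiver 3 at the origin, transmitters 1 and 2 at $(\pm1,0)$, and transmitter 3 at $(0,\beta^{-1/\eta})$. Put receivers 1 and 2 so close to their transmitters that they succeed whenever the three powers are at least $N_0$ and within a factor $4$ of each other. At power levels $(i,j,m)$, link 3 succeeds exactly when $m\ge i+j+1$.

Suppose that each pair of a link and a level has at most $Q$ copies, and number them. For $n<i,j\le2n$, the levels $(i,j,i+j+1)$ are feasible. Color $(i,j)$ by the three copy numbers in an independent set representing them.

Suppose that $(i,j)$, $(i-r,j)$ and $(i,j-r)$ have the same color, with $r>0$. Then the copies with these numbers at levels $(i,j,i+j+1-r)$ are pairwise nonadjacent, because each pair occurs in one of the three independent sets. This contradicts safety.

A largest color class $E$ has at least $n^2/Q^3$ points. By averaging, some $u\in\mathbb Z^2$ satisfies $|E\cap(u-E)|\ge n^2/(4Q^6)$. This intersection is centrally symmetric, so it has no corner of either sign. It remains corner-free in $(\mathbb Z/4n\mathbb Z)^2$. The cited theorem gives $64Q^6\ge\exp(c(\ln n)^{1/600})$, as required. $\square$
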